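\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[subsection]

\newcommand{\qedex}{\hfill$\Diamond$}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\fb}{\mathsf{f}}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Trim}{Trim}

\title{\scshape Learning Expert Models Efficiently:\\ Two Parameters for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\tableofcontents

\begin{abstract}
A hidden Markov model (HMM) on sequences of experts can be evaluated on $n$ outcomes in linear time, provided that its transition probabilities are known. If $d$ of them have to be learned, the standard method takes time $n^{1+d/2}$. We give a deterministic online algorithm that computes the Bayesian predictions of every such model, on all data and to high relative accuracy, in time $\tO(n+n^{d/2})$. Thus two parameters can be learned at polylogarithmic cost per outcome. We also prove three lower bounds. An HMM with the same loss guarantee needs $n^{1+d/2-o(1)}$ states. The exponent $d/2$ is optimal among all algorithms, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. Finally, under a hardness assumption for noisy parities, no fixed polynomial running time achieves even regret $n^{0.99}$ for all finite models, whether or not the strategy is Bayesian.
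\end{abstract}

\section{Introduction}\label{sec:intro}
Anyone who combines forecasts makes assumptions about the forecasters: that the best of them changes now and then, say, or that each of them sometimes blunders. It is usually easy to name such an effect and hard to say how often it occurs. We would rather leave these frequencies open and let the data fill them in. In terms of loss this is known to be cheap. We ask what it costs in running time.

We work in the framework of Koolen and De Rooij~\cite{kdr08,kdr13}. In round $t$, each expert $\xi$ from a finite set $\Xi$ announces a distribution $P_\xi(\cdot|x^{t-1})$ on the next outcome, and we announce our own. Then $x_t$ is revealed and everybody pays logarithmic loss. Nothing is assumed about the data or the experts. A prior $\pi$ on sequences of experts (an \emph{ES-prior}) defines a prediction strategy through
\[
P(x^n)=\sum_{\xi^n}\pi(\xi^n)\prod_{t=1}^nP_{\xi_t}(x_t|x^{t-1}).
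\]
If $\pi$ is given by a fixed finite HMM, the forward algorithm makes all $n$ predictions in time $O(n)$.

Now let the HMM contain $d$ unknown probabilities. Integrating them out gives a \emph{universal} model, which loses at most $\frac d2\ln n+O(1)$ more than the best parameter value. It is again an HMM, but its states have to count the transitions made so far, and already for $d=1$ the running time becomes quadratic. The usual remedy is to restrict each parameter to about $\sqrt n$ values~\cite{mj03,dRvE09}, which takes time $n^{1+d/2}$. We know of no faster method that applies to all models and all data. Koolen and De Rooij arrange their models in a hierarchy of such running times, and raise the question of what can be done efficiently outside the class of small HMMs~\cite[Section~6]{kdr08}.

We show that the right exponent for universal models is $\max\{1,d/2\}$. The first two parameters are essentially free, and each further one costs a factor $\sqrt n$. No HMM attains this running time.

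\subsection*{Overview}
Section~\ref{sec:models} defines parameterised expert models and rewrites their likelihood as a product of matrices of positive polynomials.

Section~\ref{sec:algo} gives the algorithm (Theorem~\ref{thm:main}), whose running time is compared with the earlier ones in Table~\ref{tab:times}. It rests on a property of the plane. A polynomial of degree $L$ in two variables has about $L^2$ coefficients, but if they are nonnegative, then about $L$ numbers determine all its values on a large domain to high \emph{relative} accuracy. Dually, any posterior on two parameters can be trimmed to about $L$ points without noticeably changing any prediction in the next $L$ rounds, whatever happens in those rounds. We apply both facts on all time scales at once. No mixing, identifiability or concavity is needed.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\hline
Universal model & $d$ & counting & discretised & Theorem~\ref{thm:main}\\
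\hline
share; overconfident experts & 1 & $n^2$ & $n^{3/2}$ & $n$\\
share among overconfident experts & 2 & $n^3$ & $n^2$ & $n$\\
general & $\ge2$ & up to $n^{2d+1}$ & $n^{1+d/2}$ & $n^{d/2}$\\
\hline
\end{tabular}
\caption{Total running time for a fixed model, up to logarithmic factors.}\label{tab:times}
\end{table}

Section~\ref{sec:limits} proves lower bounds for three increasingly general kinds of method. For HMMs, discretisation is unconditionally optimal up to logarithmic factors (Theorem~\ref{thm:hmm}). For arbitrary algorithms that compute the Bayesian predictions, the exponent $d/2$ is optimal if formula satisfiability is hard (Theorem~\ref{thm:sat}). For arbitrary strategies with regret $O(n^{1-\delta})$, the exponent must grow without bound if noisy parities are hard (Theorem~\ref{thm:lpn}). The last result holds for a very simple model: fixed share between an elementwise mixture and one further expert. Section~\ref{sec:ext} lists some extensions.

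\section{Universal Expert Models}\label{sec:models}
In this section we fix the class of models, recall their loss bound, and put their likelihood in the form that the algorithm uses.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. A number $\tilde u$ approximates $u\ge0$ \emph{with accuracy $\delta$} if $e^{-\delta}u\le\tilde u\le e^{\delta}u$. For horizon $n$ and target accuracy $\eps\in(0,\frac12)$ we put $\lambda=\ln(n/\eps)$. The notation $\tO$ hides factors polynomial in $\lambda$, and constants that depend on the model.

\paragraph{Running Time}
We count steps on a random access machine. The experts' predictions are floating point numbers whose mantissa and exponent have $\tO(1)$ bits, so they may be zero or exponentially small. All numbers in our algorithm have $\tO(1)$ bits as well.

\begin{definition}\label{def:model}
A \emph{$d$-parameter expert model} is a finite Markov chain with $k$ \emph{productive} states $q\in[k]$, each labelled by an expert $\Lambda(q)$, and any number of \emph{silent} states, among them the start state $0$. There is no cycle of silent states. Every state either has fixed rational transition probabilities, or \emph{tosses coin $j$} for some $j\in[d]$: it has two successors, with probabilities $\theta_j$ and $1-\theta_j$. Several states may toss the same coin.

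The $t$-th productive state $q_t$ selects the expert for round $t$. This defines a joint distribution $P_\theta$ on states and outcomes for each $\theta\in[0,1]^d$. The \emph{universal model} is $P=\int P_\theta\dif w(\theta)$, where $w$ is a fixed product of Beta distributions with rational parameters.
\end{definition}

The \emph{regret} of a strategy $S$ against the model is $\max_\theta\ln\bigl(P_\theta(x^n)/S(x^n)\bigr)$. Regret bounds are always meant to hold for all experts and all data.

\subsection{Examples}
\begin{example}[Switching and Blundering]
Fixed share~\cite{hw98} tosses one coin per round to decide whether to draw a new expert. Its universal version is the switching method of~\cite{vw98}, called universal share in~\cite{kdr08}. The model for overconfident experts~\cite{vovk99} tosses one coin to decide whether to replace the current expert by a safe one for a single round. Using both coins gives a model with $d=2$.\qedex
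\end{example}

\begin{example}[Unknown Distributions]
An unknown distribution on $d+1$ alternatives can be sampled by tossing coins $1,\dots,d$ in turn until one shows heads. A Dirichlet prior on the distribution corresponds to independent Beta priors on these coins. Hence the \emph{elementwise mixture} of $d+1$ experts, which draws a fresh expert in every round, is a $d$-parameter model. A completely unknown transition matrix on $k$ experts has $d=k(k-1)$.\qedex
\end{example}

Elementwise mixtures are exceptional in that their likelihood is log-concave in the mixture weights. Their universal version is Cover's portfolio~\cite{cover91}, which Kalai and Vempala approximate in time polynomial in $d$ and $n$~\cite{kv02}. In~\cite{jss26}, Jouanne, Santoni and Scullin obtain regret $O(d\ln n)$ for this model at a cost per round independent of $n$, and report a near-linear method for evaluating Cover's portfolio on two assets. For general HMMs, Han, Jiang and Wu~\cite{hjw24} evaluate the Bayesian mixture by dynamic programming over all counts.

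\subsection{A Loss Bound}
Let $c\ge1$ bound the number of times that any coin is tossed in one round. By adding tosses whose result is ignored, we may assume that each coin is tossed exactly $c$ times per round. The probability of any event that concerns the first $n$ rounds then has the form
\begin{equation}\label{eq:bern}
F(\theta)=\sum_{a\in\{0,\dots,cn\}^d}\gamma_a\prod_{j=1}^d\theta_j^{a_j}(1-\theta_j)^{cn-a_j},\qquad\gamma_a\ge0 .
\end{equation}
Under Jeffreys' prior Beta$(\frac12,\frac12)$, the integral of $\theta^a(1-\theta)^{D-a}$ is at least its maximum divided by $2\sqrt D$~\cite{wst95}. With this prior on each coin we therefore have
\begin{equation}\label{eq:kt}
\int F\dif w\ \ge\ (4cn)^{-d/2}\max_\theta F(\theta),
\end{equation}
so the regret of the universal model is at most $\frac d2\ln(4cn)$.

Discretisation is analysed in the same way, term by term. There are $G$ Bernoulli distributions such that every other one is within Kullback--Leibler divergence $O(G^{-2})$ of one of them~\cite{mj03,dRvE09}. The uniform prior on the resulting grid gives
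\begin{equation}\label{eq:disc}
\text{regret } d\ln G+O(n/G^2)\quad\text{in time}\quad O(nG^d).
\end{equation}

\subsection{Posynomials}
We pass to the log-odds $z_j=\ln(\theta_j/(1-\theta_j))$ and put $\nu(z)=\prod_j(1+e^{z_j})$. A \emph{posynomial of degree $L$} is a function
\[
f(z)=\sum_{a\in\{0,\dots,L\}^d}\gamma_a\,e^{\ip az},\qquad\gamma_a\ge0 .
\]
For $q,q'\in\{0,\dots,k\}$, the probability that the next productive state after $q$ is $q'$ equals $\nu^{-c}T_{qq'}$, where $T$ is a matrix of posynomials of degree $c$. Let $M_1=T$. For $t>1$ let $M_t$ be $T$ with each row $q\in[k]$ multiplied by $P_{\Lambda(q)}(x_{t-1}|x^{t-2})$. Then $M_t$ is known before round $t$, and
\begin{equation}\label{eq:forward}
P(x^{t-1},q_t=q)=\int\nu^{-ct}\,(M_1\cdots M_t)_{0q}\dif w .
\end{equation}
These \emph{forward weights} determine the posterior on the next expert, and hence the prediction. We first replace the integral by a sum.

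\begin{lemma}\label{lem:grid}
There is a product measure $\tilde w$ such that $\int F\dif\tilde w$ approximates $\int F\dif w$ with accuracy $\eps/2$ for all $F$ of the form~\eqref{eq:bern}. Each factor is supported on $\tO(\sqrt n)$ dyadic rationals $z_j$ with $|z_j|=O(\lambda)$, and can be computed in time $\tO(\sqrt n)$.
\end{lemma}
\begin{proof}
By positivity it suffices to treat one term of~\eqref{eq:bern} and one coordinate, with prior Beta$(\alpha,\beta)$. Up to the normalising constant of the prior, we must integrate $\varphi(z)=e^{pz}(1+e^z)^{-s}$ over $\mathbb R$, where $s=cn+\alpha+\beta$ and $\alpha\le p\le s-\beta$.

We use the following bound for the trapezoidal rule~\cite[Theorem~5.1]{tw14}. Suppose $\varphi$ is analytic in the strip $|\im z|<y$, tends to zero uniformly there as $|z|\to\infty$, and has $\int|\varphi|\le A$ along each horizontal line in the strip. Then $h\sum_{i\in\mathbb Z}\varphi(ih)$ differs from $\int\varphi$ by at most $2A/(e^{2\pi y/h}-1)$. Take $y=s^{-1/2}$. For $|b|<y$ we have $|1+e^{x+\mathrm ib}|\ge(1+e^x)\cos(b/2)$ and $\cos^s(b/2)\ge(1-\frac1{8s})^s\ge\frac78$. So $A=2\int\varphi$ is admissible, and a step $h$ of order $y/\lambda$ makes the relative error an arbitrarily small multiple of $\eps$. We let $1/h$ be a power of two.

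For $z\le z_0=\ln(\alpha/2s)$ we have $(\ln\varphi)'\ge\alpha/2$. Shifting by an integer $u$ shows that the terms with $ih\le z_0-u$ form at most a fraction $e^{-\alpha u/2}$ of the sum. The right tail is symmetric. We may therefore drop all nodes outside an interval $|z|\le O(\lambda)$.
\end{proof}

\section{Evaluating Universal Models}\label{sec:algo}
Running the forward algorithm at every atom of $\tilde w$ takes time $\tO(n^{1+d/2})$. For $d\ge2$, our main result makes all $n$ predictions in about the time that this method needs for one.

\begin{theorem}\label{thm:main}
For every $d$-parameter expert model there is a deterministic algorithm that, given $n$ and $\eps$, outputs before each round $t\le n$ the forward weights~\eqref{eq:forward} of the universal model with accuracy $\eps$. For all experts and all data, its total running time is $\tO(n+n^{d/2})$.
\end{theorem}

After normalisation every prediction has accuracy $2\eps$. With $\eps=n^{-2}$ the cumulative loss is thus within $2/n$ of that of the universal model, and the loss bound from~\eqref{eq:kt} is preserved, including its constant.

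The essential case is $d=2$, which we assume until the end of the proof. We need a geometric lemma and two ways of using it: one compresses the likelihood of a block of past rounds, and the other compresses the posterior for a block of future rounds. We may take $n$ to be a power of two. Throughout this section $L\le cn$ and $r=O(\lambda)$ are positive integers, $\Omega_r=[-r,r]^2$, and
\[
m=C\lceil\lambda\rceil^2,\qquad\delta=2^{-m/2},
\]
where $C$ is a sufficiently large integer constant.

\subsection{Tiling}
Let $e_1,e_2$ be the unit vectors. Call $g:\mathbb R^2\to\mathbb R$ \emph{$L$-regular} if it is convex and $0\le g(z+he_i)-g(z)\le hL$ for all $z$, all $h\ge0$ and $i=1,2$. The logarithm of a nonzero posynomial of degree $L$ is $L$-regular. For a square $X$, we denote by $3X$ the concentric square with three times the side.

The next lemma is a quadtree form of Dudley's approximation of convex bodies~\cite{dudley74}; compare the subdivisions of~\cite{afm18}.

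\begin{lemma}\label{lem:tile}
Let $g$ be $L$-regular, and suppose we can evaluate it on $\Omega_{r+3}$ with additive error $1/100$. With $\tO(L)$ evaluations and further steps we can partition $\Omega_r$ into $\tO(L)$ squares $X$ and find affine functions $\ell_X$ such that
\[
|g-\ell_X|\le1\quad\text{on }3X .
\]
The square that contains a given point can be found in time $\tO(1)$.
\end{lemma}
\begin{proof}
For a square with centre $o$ and side $h\le1$, define
\[
\Delta_i=g(o+3he_i)-2g(o)+g(o-3he_i)\in[0,3hL],\qquad\Delta=\Delta_1+\Delta_2 .
\]
Start from the $4r^2$ unit squares, and recursively cut a square into four whenever the computed value of $\Delta$ exceeds $3/4$. Squares that are cut have $\Delta>1/2$, and the final squares have $\Delta\le1$. No square of side $h\le1/(12L)$ is cut.

Consider the full grid of squares of side $h$, and sum $\Delta_1$ along one row. The sum over every third square telescopes to a difference of two increments of $g$, so it is at most $3hL$. The row thus contributes at most $9hL$, and there are $2r/h$ rows. The same holds for $\Delta_2$ and the columns. Hence $\sum\Delta\le36rL$, \emph{independently of $h$}, and fewer than $72rL$ squares of each size are cut. This proves the bounds on size and time.

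On a final square, let $\ell$ be the affine function with $\ell(o)=g(o)$ and slopes $(g(o+3he_i)-g(o-3he_i))/6h$. The convex function $g-\ell$ equals $\Delta_i/2\le1/2$ at the four points $o\pm3he_i$. So it is at most $1/2$ on their convex hull, which contains $3X$. It vanishes at $o$ and the hull is symmetric about $o$, so by convexity it is also at least $-1/2$ there. We let $\ell_X$ be the computed version of $\ell$, which differs from it by at most $2/100$ on $3X$.
\end{proof}

In dimension $d$ the same count gives order $Lh^{2-d}$ cubes of side $h$. This is where the number two in our results comes from.

The margin around $X$ allows us to turn a bound up to a constant factor into a very precise approximation. By a \emph{short polynomial} we mean a real polynomial of degree less than $m$ in each of $z_1,z_2$.

\begin{lemma}\label{lem:taylor}
Let $\phi$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with $|\phi(z)|\le e$ whenever $\re z\in3X$. Then on $X$, the function $\phi$ is within $13\cdot3^{-m}$ of a short polynomial.
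\end{lemma}
\begin{proof}
Shift and rescale so that $X=[-1,1]^2$. By Cauchy's estimate on the polydisc of radius $3$, the Taylor coefficient of $z_1^iz_2^j$ has modulus at most $e\,3^{-i-j}$. The sum of these bounds over $\max\{i,j\}\ge m$ is at most $\frac92e\,3^{-m}$.
\end{proof}

\subsection{Tabulating the Past}
A \emph{table} for a function is a data structure that evaluates it approximately in time $\tO(1)$. Piecewise approximations of univariate polynomials with widely varying coefficients are constructed by Imbach and Moroz in~\cite{im23}. In two variables we cannot afford even to write the coefficients down, so we work from function values.

\begin{lemma}\label{lem:table}
Let $f\ne0$ be a posynomial of degree $L$ that we can evaluate on $\Omega_{r+3}$ with accuracy $\eta$, where $2^{-m}\le\eta\le m^{-4}$. With $\tO(L)$ evaluations and further steps we can build a table for $f$ on $\Omega_r$ with accuracy $m^3\eta$.
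\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tile} to $\ln f$. For each square put $\phi=fe^{-\ell_X}$. Since the coefficients of $f$ are nonnegative, $|\phi(z)|\le\phi(\re z)\le e$ for $\re z\in3X$, so Lemma~\ref{lem:taylor} applies. Also $\phi\ge1/e$ on $X$.

We store $\ell_X$ and the short polynomial that interpolates the computed values of $\phi$ on the $m\times m$ Chebyshev grid in $X$. This interpolation reproduces short polynomials, and amplifies errors in the supremum norm by a factor $O(\log^2m)$~\cite[Chapter~15]{atap}. The stored polynomial is therefore within $O(m^2(\eta+3^{-m}))$ of $\phi$ on $X$. Since $\phi\ge1/e$, its product with $e^{\ell_X}$ approximates $f$ with accuracy $O(m^2\eta)\le m^3\eta$. As $\ln f$ is $L$-Lipschitz in each variable, $m^{O(1)}$ bits for the nodes and the arithmetic suffice to absorb rounding in this bound.
\end{proof}

\subsection{Trimming for the Future}
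In~\cite{kdr08}, Koolen and De Rooij suggest trimming an HMM by discarding the parts that currently have small weight. This has no worst-case guarantee, because later data may favour exactly those parts. Instead we measure each atom against the most that it could come to matter within $L$ rounds, which is expressed by a convex conjugate. Within each tile we then match moments by Carath\'eodory's theorem, as in the recombination method of Litterer and Lyons~\cite{ll12}.

\begin{lemma}\label{lem:trim}
Let $\rho$ be a positive measure with $N\le2^{m/2}$ atoms in $\Omega_r$. In time $\tO(N+L)$ we can find a positive measure $\rho'=\Trim_L(\rho)$, supported on $\tO(L)$ of these atoms, such that $\int f\dif\rho'$ approximates $\int f\dif\rho$ with accuracy $\delta$ for \emph{every} posynomial $f$ of degree $L$.
\end{lemma}
\begin{proof}
Let the atoms be $z^{(i)}$, with weights $\rho_i>0$. Choose integers $s_i$ with $\ln\rho_i\le s_i\le\ln\rho_i+2$, and define
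\[
\psi(a)=\max_i\bigl(s_i+\ip a{z^{(i)}}\bigr),\qquad
g(z)=\max_{a\in[0,L]^2}\bigl(\ip az-\psi(a)\bigr).
\]
Then $g$ is $L$-regular, and for all $i$, all real $z$ and all $a\in[0,L]^2$,
\begin{equation}\label{eq:conj}
\rho_i\,e^{g(z^{(i)})}\le1,\qquad
\ip az-\psi(a)\le g(z),\qquad
e^{\psi(a)}\le e^2\!\int e^{\ip a\cdot}\dif\rho .
\end{equation}
To evaluate $g(z)$ is to maximise $\ip az-y$ over the polytope of all $(a,y)$ with $a\in[0,L]^2$ and $\psi(a)\le y\le\max_is_i+2rL+1$. This is an intersection of $N+5$ halfspaces in three dimensions. It can be preprocessed in $O(N\log N)$ exact arithmetic operations, after which any linear function is maximised in $O(\log N)$ operations~\cite{pm79,dk90}. We can thus apply Lemma~\ref{lem:tile} to $g$ in time $\tO(N+L)$.

Fix a square $X$ containing $N_X$ atoms, and let $\sigma$ be the restriction of $e^{\ell_X}\rho$ to $X$. By the first inequality in~\eqref{eq:conj}, its mass is at most $eN_X$. We replace $\sigma$ by a positive measure $\sigma'$ on at most $m^2$ of its atoms that gives every short polynomial the same integral. To find it, insert the atoms one by one. Whenever $m^2+1$ atoms are present, their vectors of monomials are linearly dependent, and we move the weights along such a dependency until one of them vanishes. This takes $\tO(1)$ steps per atom. Define $\rho'=e^{-\ell_X}\sigma'$ on $X$.

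Now fix $a\in\{0,\dots,L\}^2$ and consider $\phi(z)=\exp(\ip az-\psi(a)-\ell_X(z))$. By the second inequality in~\eqref{eq:conj}, $|\phi(z)|\le e$ for $\re z\in3X$. The measures $\sigma$ and $\sigma'$ have equal mass, so Lemma~\ref{lem:taylor} gives
\[
\Bigl|\int_Xe^{\ip az}\dif(\rho-\rho')\Bigr|
=e^{\psi(a)}\Bigl|\int\phi\dif(\sigma-\sigma')\Bigr|
\le e^{\psi(a)}\cdot O(N_X3^{-m}).
\]
We sum over the squares and use the third inequality in~\eqref{eq:conj}. The integral of $e^{\ip az}$ is preserved with accuracy $O(N3^{-m})\le\delta$, and so is every nonnegative combination of such integrals.

To keep the numbers short, we perform each elimination exactly and then round the weights to $3m$ significant bits. In total this moves mass $O(N_X^22^{-3m})=O(N_X3^{-m})$, which does not affect the estimate. The same holds for rounding the products with $e^{\pm\ell_X}$.
\end{proof}

\subsection{The Algorithm}
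Algorithm~\ref{alg:main} traverses the dyadic intervals of $[n]$ from left to right, in the order familiar from online multiplication~\cite{fs74,vdh02}. Trimmed posteriors are passed down the tree and tables are passed up. We write $M_I$ for the ordered product of the $M_t$ with $t\in I$. The argument $\rho=(\rho_0,\dots,\rho_k)$ is a row vector of measures. For a matrix $A$ of functions, $\rho A$ has components $\sum_qA_{qq'}\rho_q$. Trimming and tabulation act on each component separately. Entries that are identically zero are recognised by Boolean matrix multiplication and stored as such.

\begin{algorithm}[t]
\caption{Sequential prediction with two unknown parameters. The initial call is \textsc{Run}$([n],\rho)$ with $\rho_0=\nu^{-cn}\tilde w$ and $\rho_q=0$ for $q\in[k]$.}\label{alg:main}
\begin{algorithmic}
\STATE \textsc{Run}$(I,\rho)$:
\IF{$I=\{t\}$}
\STATE Report the forward weights $\sum_q\int(M_t)_{qq'}\dif\rho_q$ for $q'\in[k]$.
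\STATE Predict, observe $x_t$, and \textbf{return} $M_t$.
\ENDIF
\STATE Split $I$ into halves $I'<I''$, each of length $L$.
\STATE $A\gets\textsc{Run}\bigl(I',\,\Trim_{cL}(\nu^{cL}\rho)\bigr)$
\STATE $B\gets\textsc{Run}\bigl(I'',\,\Trim_{cL}(\rho A)\bigr)$
\STATE \textbf{return} a table for $M_I$, built from evaluations of $A(z)B(z)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\log_2n$, and let $\Omega_r$ contain the support of $\tilde w$.

\emph{Tables.} We claim that for $|I|=2^j$, the returned table evaluates $M_I$ on $\Omega_{r+3(J-j)}$ with accuracy $\eta_j=(3m^3)^j2^{-m}$. Since $J=O(\sqrt m)$ and $m$ is large, $\eta_j\le\delta\le m^{-4}/3$ for all $j\le J$. For $j=0$ we evaluate $M_t$ directly. If the claim holds for both halves, then $A(z)B(z)$ approximates $M_I(z)$ with accuracy $3\eta_j$, including rounding, because no subtraction occurs. Lemma~\ref{lem:table} then gives the claim for $j+1$.

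\emph{Measures.} For $I=\{s+1,\dots,u\}$ define the exact measures
\[
\rho^I_q=\nu^{-cu}\,(M_1\cdots M_s)_{0q}\,\tilde w .
\]
They satisfy $\rho^{I'}=\nu^{cL}\rho^I$ and $\rho^{I''}=\rho^IM_{I'}$. We claim that in a call at depth $i$, the integral $\int f\dif\rho_q$ approximates $\int f\dif\rho_q^I$ with accuracy $(2i+1)\delta$, for all $q$ and all posynomials $f$ of degree $c|I|$. At the root there is only a rounding error. For the induction step, let $f$ have degree $cL$. Then $\nu^{cL}f$ and the entries of $M_{I'}f$ are posynomials of degree $2cL=c|I|$, so the hypothesis applies to them. Using computed values of $\nu^{cL}$ or $M_{I'}$ at the atoms adds $\delta$ to the error. Trimming adds another $\delta$ by Lemma~\ref{lem:trim}, which applies because no measure has more than $\tO(n)\le2^{m/2}$ atoms. This proves the claim.

At a leaf we take for $f$ the entries of $M_t$. The output approximates~\eqref{eq:forward}, with $\tilde w$ in place of $w$, with accuracy $(2J+2)\delta\le\eps/2$. Lemma~\ref{lem:grid} accounts for the other $\eps/2$.

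\emph{Complexity.} In the call for $I$ each $\rho_q$ has $\tO(|I|)$ atoms, by Lemma~\ref{lem:grid} at the root and by Lemma~\ref{lem:trim} elsewhere. Apart from its two recursive calls, the call therefore takes time $\tO(|I|)$. Each of the $J+1$ levels costs $\tO(n)$.

\emph{Other dimensions.} If $d<2$ we add unused coins. If $d>2$, then for fixed $z_3,\dots,z_d$ the $M_t$ are matrices of posynomials in $z_1,z_2$. We run one copy of the algorithm for each of the $\tO(n^{(d-2)/2})$ values of $(z_3,\dots,z_d)$ in the support of $\tilde w$. We add the outputs, each multiplied by the mass of that value and by $\prod_{j\ge3}(1+e^{z_j})^{-ct}$. The total time is $\tO(n^{d/2})$.
\end{proof}

For fixed $c$, $d$ and $w$, the running time depends on the number of states through a factor $\tO(k^3)$. Unlike the forward algorithm, Algorithm~\ref{alg:main} does not benefit from sparse transitions. The bound is on total time, and we have not tried to reduce the logarithmic factors, which are large.

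\section{Limits to Efficiency}\label{sec:limits}
There are three ways in which one might hope to do as well or better. One could look for a cleverer HMM, for a cleverer algorithm to evaluate the universal model, or for an altogether different strategy with small regret. We consider them in this order.

\subsection{Hidden Markov Models}
Here we allow any HMM as an ES-prior. It may be infinite, and it may be designed for the horizon $n$. Let $W_t$ be the number of productive states that it can use in round $t$. Its \emph{size} $W=\sum_{t\le n}W_t$ is the number of weights that the forward algorithm computes for productive states. Lower bounds for predictors that occupy a single state at a time are given in~\cite{mf04}; the forward algorithm is more powerful, as it keeps a real weight for every state.

\begin{theorem}\label{thm:hmm}
Let there be at least $d+1$ possible outcomes. An HMM prior with regret at most $R$ at horizon $n$ against the elementwise mixtures of $d+1$ experts has size
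\[
W\ \ge\ c_d\,n\Bigl(\frac n{R+1}\Bigr)^{d/2},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}
\begin{proof}
Let each expert always predict a different outcome with certainty. The regret bound then says that the prior satisfies $\pi(\xi^n)\ge e^{-R}\prod_t\omega(\xi_t)$ for all $\xi^n$ and all mixture weights $\omega$. Draw $\omega$ uniformly from the simplex, and draw the $\xi_t$ independently from $\omega$. If $H$ is the expected entropy of $\omega$, then
\begin{equation}\label{eq:upper}
\Exp[-\ln\pi(\xi^n)]\le nH+R .
\end{equation}
A block of $L$ experts has entropy $LH+I_L$, where $I_L\ge0$ is its mutual information with $\omega$. The empirical frequencies estimate each coordinate of $\omega$ with mean squared error at most $1/(4L)$. So the differential entropy of $\omega$ drops from $-\ln d!$ to at most $\frac d2\ln(\pi e/2L)$ when the block is observed, and $I_L\ge\frac d2\ln L-C_d$ for a constant $C_d$.

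Put $B=\lceil R\rceil+1$. If $B>n/4$ the theorem follows from $W\ge n$. Otherwise let $\ell=\lfloor n/2B\rfloor\ge n/4B$. For $b\in[B]$, let $t_b$ minimise $W_t$ over $(2b-2)\ell<t\le(2b-1)\ell$. The average of the $W_{t_b}$ is at most $W/(B\ell)\le4W/n$. Cutting after the rounds $t_b$ produces an initial block and $B$ blocks of length at least $\ell$.

Let $\pi_b$ be the distribution of the block after $t_b$ when the state in round $t_b$ is chosen uniformly. Given all earlier experts, the distribution of that block under $\pi$ is some mixture over the same states, so it is at most $W_{t_b}\pi_b$. The expected loss of any distribution on a block is at least the entropy of the block. With Jensen's inequality this gives
\[
\Exp[-\ln\pi(\xi^n)]\ \ge\ nH+B\Bigl(\frac d2\ln\ell-C_d-\ln\frac{4W}n\Bigr).
\]
By~\eqref{eq:upper} the bracket is at most $R/B\le1$, and the theorem follows.
\end{proof}

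This matches~\eqref{eq:disc} up to a constant factor for $d\ln n\le R\le n$. In particular, logarithmic regret requires size $n^{1+d/2-o(1)}$. For $d\ge2$, Algorithm~\ref{alg:main} is therefore faster than the forward algorithm on any such HMM by a factor $n^{1-o(1)}$.

\subsection{Arbitrary Algorithms}\label{sec:sat}
We now show that a third parameter is not free, and neither is any later one. Following Abboud, Hansen, Vassilevska Williams and Williams~\cite{ahvw16}, we reduce from satisfiability of Boolean formulas of unrestricted depth.\footnote{The Exponential Time Hypothesis has recently been refuted, see~\cite{eth26}. It concerns CNF formulas of bounded clause width, and we use neither it nor its strong form. To our knowledge no algorithm is known that meets the conclusion of Theorem~\ref{thm:sat}, even for formulas of arbitrary polynomial size.}

\begin{theorem}\label{thm:sat}
For each $d\ge3$ there is a $d$-parameter expert model with $O(d)$ states, Jeffreys' priors and binary outcomes, with the following property. Suppose that for some $\eps>0$, the single prediction $P(x_{n+1}=1|x^n)$ can be computed with additive error $1/3$ in time $O(n^{d/2-\eps})$. Then for some $\gamma>0$, satisfiability of formulas with $v$ variables and size at most $2^{\gamma v}$ can be decided in time $O(2^{(1-\gamma)v})$.
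\end{theorem}

The idea is that $\theta$ stores an assignment of about $\frac12\log_2n$ bits per coordinate, and that the experts make the HMM check it.

\paragraph{HMM}
The model has a register with eleven values: $(s,\mathsf h)$ and $(s,\mathsf t)$ for $s\in[5]$, and $\bot$. The initial value is $(1,\mathsf h)$. If the register holds $r$, the model draws a new value $r'$ and an index $j\in[d]$ uniformly, and tosses coin $j$ with result $y$. It then enters the productive state $(r,r',j,y)$, which has an expert of its own.

All observed outcomes will be $1$. Fix a number $L\ge1$. By choosing the experts' probabilities for the outcome $1$, we can give each register transition $r\to r'$ in each round any \emph{weight} $\alpha\theta_j+\alpha'(1-\theta_j)$ with $\alpha,\alpha'\in[0,L]$. The joint probability of the data and a sequence of register values is then the product of its weights, times a common factor $(11dL)^{-n}$.

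\begin{proof}[Proof of Theorem~\ref{thm:sat}]
By the theorems of Spira and Barrington~\cite{spira71,barrington89}, a formula can be converted in polynomial time into an equivalent branching program of width $5$. This is a list of $D$ instructions, with $D$ polynomial in the size of the formula. Each instruction reads one variable and, depending on its value, applies one of two maps $[5]\to[5]$ to the current state. The program starts in state $1$ and accepts according to its final state.

Divide the variables into $d$ groups, padding them to equal size, and identify the assignments to a group with $[N]$, where $N=2^{\lceil v/d\rceil}$. Put
\[
H=Dv^2,\qquad G=2(N+1)H,\qquad L=(N+1)G,
\]
and for $u\in[N]$ let $B_u(p)=\binom L{uG}p^{uG}(1-p)^{L-uG}$.

Consider an instruction that reads a variable in group $j$, and applies the map $\sigma_u$ if this group has assignment $u$. We spend $L+1$ rounds on it. In round $i\le L$ of these, the weights are
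\[
\begin{aligned}
(s,\mathsf h)&\to(s,\mathsf h):&&\theta_j\,(L-i+1)/i,\\
(s,\mathsf h)&\to(\sigma_u(s),\mathsf t):&&1-\theta_j\quad\text{if $i=uG+1$ with $u\in[N]$},\\
(s,\mathsf t)&\to(s,\mathsf t):&&1-\theta_j .
\end{aligned}
\]
In round $L+1$ the transitions $(s,\mathsf t)\to(s,\mathsf h)$ have weight $1$; in the last instruction we allow them only for accepting $s$. Transitions that we do not mention have weight $0$. The paths through an instruction from $(s,\mathsf h)$ thus correspond to the values $u\in[N]$. Path $u$ ends in $(\sigma_u(s),\mathsf h)$ and has weight $B_u(\theta_j)$. If instruction $i$ reads group $j_i$, the total weight of all paths through the program is
\[
F(\theta)=\sum_{(u_1,\dots,u_D)\text{ accepted}}\ \prod_{i=1}^DB_{u_i}(\theta_{j_i}).
\]

We add a reference path. An extra first round leads from $(1,\mathsf h)$ to itself and to $\bot$, both with weight $1$. Afterwards $\bot\to\bot$ has weight $1/2$ in $H$ of the rounds and weight $1$ in the others. In total $n=1+D(L+1)$, and all predictions are rationals with $O(\log n)$ bits. In round $n+1$, the experts with $r=\bot$ predict $0$ with certainty and all others predict $1$. With $\bar F=\int F\dif w$ we obtain
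\[
P(x_{n+1}=1|x^n)=\frac{\bar F}{\bar F+2^{-H}} .
\]

Suppose that $(u^*_1,\dots,u^*_d)$ is a satisfying assignment, and take $\theta_j=u_j^*/(N+1)$. Then $B_{u_j^*}(\theta_j)\ge1/(L+1)$, since this is the largest of $L+1$ binomial probabilities. By~\eqref{eq:kt}, $\bar F\ge(4n)^{-d/2}(L+1)^{-D}=e^{-O(Dv)}$. Hence the prediction tends to $1$ as $v\to\infty$.

Suppose that the formula is unsatisfiable. Fix any $\theta$, and let $u_j^*\in[N]$ be nearest to $(N+1)\theta_j$. For $u\ne u_j^*$, Hoeffding's inequality gives $B_u(\theta_j)\le\exp(-L/(2(N+1)^2))=e^{-H}$. Every accepted sequence has $u_i\ne u^*_{j_i}$ for some $i$. Since $\sum_uB_u\le1$, it follows that $F(\theta)\le DNe^{-H}$. Hence the prediction tends to $0$.

Finally $n=O(N^2D^2v^2)$. We may assume $\eps\le1/2$, so that constructing the input and running the supposed algorithm take time $2^{(1-2\eps/d)v}(Dv)^{O(d)}$. As $D=2^{O(\gamma v)}$, this is $O(2^{(1-\gamma)v})$ for small enough $\gamma$.
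\end{proof}

\subsection{Arbitrary Strategies}\label{sec:lpn}
A strategy may have small regret without resembling the universal model. Indeed, the data of Section~\ref{sec:sat} consist of ones and are trivial to predict. For elementwise mixtures such shortcuts give linear running time for every $d$~\cite{jss26}, and one might expect the same for every finite model. We show that a single additional switch destroys this.

\subsubsection{Gated Mixtures}
The \emph{gated mixture} $\mathbb G_K$ has experts $0,1,\dots,K$ and a fallback expert $\fb$. It has a gate that is either on or off. In the first round, and with probability $\alpha$ in each later round, the gate is redrawn: it is set to on with probability $\gamma$. While the gate is off the model follows $\fb$. While it is on, the model uses the elementwise mixture of experts $0,\dots,K$ with weights $\omega$. The unknowns are $\alpha$, $\gamma$ and $\omega$, so $d=K+2$. Outcomes are binary.

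In the problem of \emph{learning parity with noise}, LPN$(\kappa,\eta)$, we may draw independent samples $(a,y)$ with $a$ uniform in $\{0,1\}^\kappa$. In the \emph{planted} case there is a secret $s\in\{0,1\}^\kappa$ such that, given $a$, the bit $y$ equals $\ip as\bmod2$ with probability $(1+\eta)/2$. In the \emph{null} case $y$ is uniform and independent of $a$. We must tell the cases apart with error probability at most $1/3$. It is a standard assumption that for constant bias $\eta<1$ this cannot be done in polynomial time. For models of fixed size we use the following variant.

\begin{assumption}\label{ass:lpn}
There is no constant $C$ such that for every $\beta>0$, the problem LPN$(\kappa,2^{-\beta\kappa})$ can be solved in time $O(2^{C\beta\kappa})$.
\end{assumption}

For comparison, the algorithm of Blum, Kalai and Wasserman~\cite{bkw03} takes time $2^{O(\kappa/\log(1/\beta))}$ in this regime. For small $\beta$ its exponent is much larger than $\beta\kappa$.

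\begin{theorem}\label{thm:lpn}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If LPN with some constant bias cannot be solved in polynomial time, then no strategy has running time $(Kn)^{O(1)}$ and regret $K^{O(1)}n^{1-\delta}$ against all the models $\mathbb G_K$.
\item[(b)] Under Assumption~\ref{ass:lpn}, for every $C$ there is a fixed $K$ such that no strategy with running time $O(n^C)$ has regret $O(n^{1-\delta})$ against $\mathbb G_K$.
\end{enumerate}
\end{theorem}

Noisy parities were first embedded in HMMs by Mossel and Roch~\cite{mr05}, and related constructions give lower bounds for prediction in~\cite{sklv18,hjw24}. There the secret is built into the structure of the HMM, so the state space or the alphabet has to grow with the sample size. In part (b) both are constant. We store the secret in the digits of the mixture weights, in the spirit of the trade-off between dimension and modulus in~\cite{blprs13}.

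\subsubsection{The Reduction}
\begin{lemma}\label{lem:lpn}
Let $Q\ge4$ be even, let $\kappa=Kb$, and put
\[
\mu=\eta\,\cos^{2K(b-1)}\Bigl(\frac\pi{2Q-2}\Bigr).
\]
Let $U\ge\max\{200,\,13KQ^b,\,5/\mu\}$ be an integer, and let $n\ge U^{18}$ be a multiple of $U^6$. If a strategy $S$ has regret at most $n/U^{18}$ against $\mathbb G_K$ at horizon $n$, then LPN$(\kappa,\eta)$ can be solved with one run of $S$ and $n(\kappa\log n)^{O(1)}$ further steps.
\end{lemma}

We will build data on which the fallback expert is unbeatable in the null case. In the planted case, the right mixture predicts the number of ones in an episode slightly better than chance, and opening the gate with small probability is a profitable side bet on this number.

\begin{proof}
\emph{The data.} Put $L=U^4$ and $f=2KQ^b$, so that $2\pi f\le U$. We turn each of $E=n/U^6$ samples $(a,y)$ into an \emph{episode} of $U^6$ rounds. Index the coordinates of $a$ by $j\in[K]$ and $0\le l<b$. Draw independent uniform signs $\sigma_{jl}$, and let
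\[
u_j=\frac12\sum_{l=0}^{b-1}\sigma_{jl}\,a_{jl}\,Q^{-l}\in[-1,1],\qquad u_0=0 .
\]
The first $U^6-L$ rounds of the episode are idle: all experts predict $0$ with certainty, and the outcome is $0$. In the last $L$ rounds, expert $j$ gives probability $(1+u_j)/2$ to the outcome $1$. The fallback expert uses Laplace's rule of succession, started afresh on these $L$ rounds. It thus gives probability $1/\bigl((L+1)\binom Lh\bigr)$ to any sequence with $h$ ones. To produce the outcomes, draw $h\in\{0,\dots,L\}$ with probability
\begin{equation}\label{eq:h}
\frac{1+(-1)^y\cos\bigl(2\pi fh/(L+1)\bigr)}{L+1},
\end{equation}
and arrange $h$ ones and $L-h$ zeros in uniformly random order. The probabilities~\eqref{eq:h} sum to one because $0<f<L+1$. Sampling with $O(\log n)$ bits of precision changes the law of the whole input by less than $1/100$ in total variation, and we ignore this below.

We run $S$ on these data, and answer ``planted'' if $\ln\bigl(S(x^n)/P_\fb(x^n)\bigr)\ge10$.

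\emph{The null case.} Condition on all vectors $a$ and all signs. This fixes the experts, so that $S$ is a probability distribution on $x^n$. Since the bits $y$ are uniform, the counts $h$ are independent and uniform, and the data have distribution $P_\fb$. By Markov's inequality we answer ``planted'' with probability at most $e^{-10}$.

\emph{The planted case: one episode.} Define
\[
Z_j=\sum_{l=0}^{b-1}s_{jl}Q^l,\qquad\omega_j=\frac{Z_j}{KQ^b}\quad(j\in[K]),\qquad\omega_0=1-\sum_{j\in[K]}\omega_j .
\]
In the last $L$ rounds this mixture gives the outcome $1$ probability $p=\frac12+\frac1f\sum_ju_jZ_j$. As $f$ is even, $\cos(2\pi fp)=\cos(2\pi\sum_ju_jZ_j)$. The noise and the pairs $(a_{jl},\sigma_{jl})$ are independent, so
\begin{align*}
\Exp\bigl[(-1)^y\cos(2\pi fp)\bigr]
&=\eta\,\re\prod_{j,l}\Exp\Bigl[(-1)^{a_{jl}s_{jl}}\exp\bigl(\pi\mathrm i\,\sigma_{jl}a_{jl}Z_jQ^{-l}\bigr)\Bigr]\\
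&=\eta\prod_{j,l}\frac{1+(-1)^{s_{jl}}\cos(\pi Z_jQ^{-l})}2 .
\end{align*}
Because $Q$ is even, $Z_jQ^{-l}$ is an even integer plus $s_{jl}+r_{jl}$, where $0\le r_{jl}<1/(Q-1)$ and $r_{j0}=0$. The corresponding factor equals $\cos^2(\pi r_{jl}/2)$. The expectation is therefore at least $\mu\ge5/U$.

Let $g=(L+1)\binom Lhp^h(1-p)^{L-h}$ be the likelihood ratio of the mixture to the fallback expert in this episode. By~\eqref{eq:h},
\[
\Exp[g\mid a,\sigma,y]=1+(-1)^y\,\Exp\cos\bigl(2\pi fh'/(L+1)\bigr),
\]
where the last expectation is over a binomial $(L,p)$ variable $h'$. We have $\Exp|h'/(L+1)-p|\le1/\sqrt L$. So replacing $h'/(L+1)$ by $p$ causes an error of at most $2\pi f/\sqrt L\le1/U$, and $\Exp g\ge1+4/U$. Since $0\le g\le L+1$, the variable $V=(1-1/U)g-1-1/U$ satisfies
\begin{equation}\label{eq:V}
\Exp V\ge1/U,\qquad|V|\le U^4 .
\end{equation}

\emph{The planted case: the gate.} Let $\theta$ consist of $\omega$, $\alpha=U^{-5}$ and $\gamma=U^{-10}$. Whatever the earlier data, under $P_\theta$ the gate is redrawn during the idle rounds with probability at least $1-e^{-U/2}$. In that case it is on with probability $\gamma$ at the end of those rounds. A gate that is on stays on for $L$ rounds with prior probability at least $(1-\alpha)^L\ge1-1/U$. A gate that is off stays off with prior probability $(1-\alpha\gamma)^L\ge1-\gamma/U$. Keeping only these paths, we see that the episode multiplies $P_\theta/P_\fb$ by at least
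\[
(1-e^{-U/2})\bigl((1-\gamma)(1-\gamma/U)+\gamma(1-1/U)g\bigr)\ \ge\ (1-e^{-U/2})(1+\gamma V).
\]
Since $|\gamma V|\le U^{-6}$ and $U\ge200$, the logarithm of this factor is at least $\gamma V-2U^{-12}$.

There are $E\ge U^{12}$ independent episodes. By~\eqref{eq:V} and Chebyshev's inequality, the average of their $V$ is at least $1/(2U)$, except with probability $4/U^2$. The regret of $S$ is at most $EU^{-12}$, so outside this event
\[
\ln\frac{S(x^n)}{P_\fb(x^n)}\ \ge\ E\Bigl(\frac{U^{-11}}2-2U^{-12}\Bigr)-EU^{-12}\ \ge\ \frac U2-3\ \ge\ 97,
\]
and we answer ``planted''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
For (a), take $b=1$, $Q=4$ and $K=\kappa$. Then $\mu=\eta$ and $U=O(\kappa)$, and the condition on the regret in Lemma~\ref{lem:lpn} holds for some $n$ polynomial in $\kappa$.

For (b), suppose that for some $C$ such a strategy exists for every $K$. Given $\beta>0$, choose an even $Q\ge4$ with $\cos^2(\pi/(2Q-2))\ge2^{-\beta}$, and let $K=\lceil\beta^{-1}\log_2Q\rceil$. We may assume that $K$ divides $\kappa$, since padding the secret with fewer than $K$ zeros affects only constants. For $\eta=2^{-\beta\kappa}$ we have $Q^b\le2^{\beta\kappa}$ and $\mu\ge2^{-2\beta\kappa}$. Lemma~\ref{lem:lpn} thus applies with $U=O(2^{2\beta\kappa})$ and $n=O(U^{18/\delta})$. It solves LPN$(\kappa,2^{-\beta\kappa})$ in time $O(2^{C'\beta\kappa})$, where $C'=36(C+2)/\delta$ does not depend on $\beta$. This contradicts Assumption~\ref{ass:lpn}.
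\end{proof}

The proof also covers randomised strategies that meet their regret bound with probability $9/10$ on each input. It is quantitative as well, since we can take $Q=O(\beta^{-1/2})$ and $K=O(\beta^{-1}\log\beta^{-1})$. If the exponent of Blum, Kalai and Wasserman is optimal up to a constant factor, it gives $C+2=\Omega(\delta d/\log^2d)$. On the other hand, \eqref{eq:disc} achieves $C=1+\delta d/2$.

\section{Extensions}\label{sec:ext}
Algorithm~\ref{alg:main} uses very little about the model. We note some consequences.

\paragraph{Unknown Horizon}
The predictions of the universal model do not depend on $n$. We may therefore double the horizon whenever it is reached, and rerun the algorithm on the stored input. This multiplies the total time by a constant. If the run with horizon $n$ uses $\eps=n^{-2}$, the additional loss over all time is bounded by a constant.

\paragraph{Varying Transitions}
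The proof requires only that $M_t$ is a matrix of posynomials of degree $c$ that is known before round $t$. The fixed transition probabilities may thus depend on $t$, as in the switch distribution, or on the past data, as in the data-dependent priors of~\cite{kdr08}.

\paragraph{Hidden Markov Sources}
If each expert always predicts one symbol, an expert model is an ordinary hidden Markov source, and emission probabilities become transition probabilities. Theorem~\ref{thm:main} then gives Bayesian filtering and universal coding for such sources. For example, a symmetric binary Markov chain observed through a binary symmetric channel, with both flip probabilities unknown, can be filtered in total time $\tO(n)$.

\paragraph{Data Analysis}
For $d=2$, the table returned at the root evaluates the likelihood $P_\theta(x^n)$ in time $\tO(1)$ at every $\theta$ with log-odds in $\Omega_r$. The whole likelihood surface is thus available after near-linear work, however many local maxima it has.

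\section{Conclusion}
We have determined how the cost of evaluating a universal expert model depends on its number of parameters. Time $\tO(n^{\max\{1,d/2\}})$ suffices for every finite HMM and all data. For the hardest models this exponent is optimal, unless formula satisfiability has exponentially faster algorithms. HMMs remain a convenient way to specify priors, but once parameters are learned their size overstates the cost of prediction: the smallest HMM can be larger than our running time by a factor of almost $n$.

Giving up the Bayesian predictions does not remove the growth of the exponent. Under Assumption~\ref{ass:lpn}, gated mixtures defeat every fixed polynomial running time, even when regret $n^{1-\delta}$ is allowed. We have not found the exact exponent for strategies that are only required to have logarithmic regret. In particular, it is open whether such strategies can always learn a third parameter in near-linear time.

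\end{document}
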